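# Dithered Distributed Subsampling for Maximum Quasi-Likelihood Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal Poisson subsampling minimizes the variance of an inverse probability weighted estimator. We show that this minimum can be lowered whenever it is positive, without modelling the response or recording anything about the discarded values. Each observation is compared with a random center, and the center replaces the observation if it is discarded. We derive the best scheme of this kind and prove that, at every sample size, no design-unbiased procedure improves on it, even with adaptive passes over the data. For a single coefficient and a vanishing sampling fraction, we obtain the optimal variance in closed form under a shape condition. A distributed quasi-likelihood estimator is asymptotically normal with the optimal variance, for any number of machines. It is also locally minimax among biased estimators. Finally, we determine the further gain that is available when the conditional mean model is exactly correct.

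## 1 Introduction

When a data set is too large to store, transmit or refit, a common remedy is to keep a small part of it. The accuracy of the analysis then depends on which records are kept and how they are used. Wang, Zhu and Ma (2018) chose the sampling probabilities to minimize the asymptotic mean squared error (MSE) of an inverse probability weighted (IPW) estimator.

Yu, Wang, Ai and Zhang (2022) developed this approach for Poisson subsampling and quasi-likelihood estimation. Their Theorem 3 gives the optimal probabilities. Their Theorem 8 proves asymptotic normality of a distributed estimator on $K$ machines. In terms of the total subsample size $r$, it requires $K=O(r^{1/4})$.

The optimal IPW variance remains the standard benchmark, and Wang and Xi (2026) study how fast it can be approached. Fan et al. (2022) improve on IPW by empirical likelihood. Without auxiliary moments, their nearly optimal plan recenters the influence vectors at a fixed point. Kim and Skinner (2013) and Morikawa, Terada and Kim (2022) optimize the estimator for a given informative design. Chiba and Morikawa (2026) treat efficiency under noninformative designs, and Wang and Kim (2022) gain efficiency from a parametric likelihood.

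This paper optimizes the selection rule and the estimator together, with no likelihood. The main result, Theorem 5, replaces the variance of Yu et al. by a strictly smaller one and removes the restriction on $K$. Theorems 3 and 6 show that the new variance is the best possible. The improvement comes from using the random numbers behind the selection, which IPW ignores.

Several ideas are borrowed. Random offsets known to the receiver are the dithering of Roberts (1962); see also Ben-Basat, Mitzenmacher and Vargaftik (2021). Cohen and Kaplan (2011) use known sampling seeds to estimate functions of several data sets. Rago, Willett and Bar-Shalom (1996) exploit the silence of a sensor. The restriction on $K$ is removed by the familiar one-step update (Huang and Huo, 2019), and one lower bound adapts the van Trees argument (Gill and Levit, 1995).

Throughout, the cost is the number of retained records, and nothing is learned about a discarded record except that it was discarded. Methods that accumulate a full-data gradient (Su and Wang, 2024) or stratify the full data (Wang, Wang and Hu, 2026) use more information. Our lower bounds do not apply to them, and the former converges faster.

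Section 2 introduces the model and the general algorithm. Section 3 derives the optimal scheme, and Section 4 develops its distributed version. Section 5 gives examples and Section 6 concludes. The proofs are in the supplementary material.

## 2 Preliminaries

### 2.1 Models and Assumptions

The full data $\mathcal F_N$ consist of i.i.d. records $Z_i=(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i\le N$, with law $P$. The working model is
$$E(y\mid x)=\psi(\beta_t^Tx),\tag{1}$$
where $\psi$ is twice continuously differentiable and $\dot\psi>0$. The quasi-likelihood estimator $\hat\beta$ solves $\sum_i\{y_i-\psi(\beta^Tx_i)\}x_i=0$. It is defined arbitrarily if there is no unique root.

We approximate $L\hat\beta$ for a fixed $q\times d$ matrix $L$. The choice $L=I$ gives A-optimality, and other choices give L-optimality. Put
$$\varepsilon=y-\psi(\beta_t^Tx),\qquad \Sigma=E\{\dot\psi(\beta_t^Tx)xx^T\},\qquad \phi=L\Sigma^{-1}x\varepsilon .$$
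In asymptotic statements, $r\to\infty$ and $\rho_N=r/N\to\rho\in[0,1)$.

**Assumption 1.** $E(x\varepsilon)=0$, $E\|x\varepsilon\|^2<\infty$, and $\Sigma$ is positive definite. On a ball around $\beta_t$, $E\sup_\beta\dot\psi(\beta^Tx)^2\|x\|^4<\infty$, and $\dot\psi(\beta^Tx)xx^T$ is Lipschitz in $\beta$ with an integrable constant.

**Assumption 2.** For every unit vector $e$, all atoms of $e^T\phi$ have mass less than $1-\rho$.

**Assumption 3.** Model (1) holds, $x$ and $E(\varepsilon^2\mid x)$ are bounded, and $m(x)=E(|\varepsilon|\mid x)$ is bounded away from zero.

Assumption 1 follows from Assumptions 1–4 of Yu et al. and does not require (1). Assumption 2 excludes a degenerate limit. For $\rho=0$ it says that $\operatorname{var}(\phi)$ is nonsingular. Assumption 3 is needed only for Theorem 6(b).

### 2.2 General Dithered Subsampling Algorithm

To first order, the task is to estimate an average $\bar v=N^{-1}\sum_iv(Z_i)$, where $v=v(Z)\in\mathbb R^q$ is square integrable. A *scheme* for $v$ is a triple $(C,\delta,B)$, jointly distributed with $Z$, such that $\delta\in\{0,1\}$ and
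$$C\text{ is independent of }Z,\qquad B=C\text{ if }\delta=0,\qquad E(B\mid Z)=v .$$

> **Algorithm 1: General dithered subsampling**
>
> **Sampling.** Independently for each $i$, draw a center $C_i$. Then draw $(\delta_i,B_i)$ given $(Z_i,C_i)$, and put $i$ in the subsample $S$ if $\delta_i=1$.
>
> **Estimation.** Return $N^{-1}\{\sum_{i=1}^NC_i+\sum_{i\in S}(B_i-C_i)\}=N^{-1}\sum_iB_i$.

The $\delta_i$ are independent given the data, so $S$ is a Poisson subsample. The sum of the centers does not involve the data. IPW is the case $C=0$, $B=\delta v/p$, with $p=P(\delta=1\mid Z)$.

Results about schemes apply to a fixed data set by taking $Z$ uniform on it. Then $N^{-1}E\{(B-v)(B-v)^T\}$ is the exact conditional covariance matrix of the estimator.

Dithering helps even when the sampling probabilities are prescribed. Let $p=p(Z)\in[0,1]$ satisfy $E(\|v\|^2/p)<\infty$, with $0/0=0$. Let $G$ be $N(0,I_q)$ with probability $\alpha\in(0,1]$ and zero otherwise. Put $e=v/\|v\|$, or any fixed unit vector if $v=0$. Set $\delta=1$ when $e^TG$ lies in the top fraction $p$ of its distribution, breaking ties at random. With $h=E(\delta e^TG\mid Z)$ and $a>0$, define
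$$C=-aG,\qquad B=(1-\delta)C+\delta(v-ahe)/p,\qquad D=E(h\|v\|ee^T/p).$$

**Theorem 1.** *This is a scheme with inclusion probability $p$, and*
$$E\{(B-v)(B-v)^T\}\preceq E\{(p^{-1}-1)vv^T\}-2aD+2a^2\alpha I_q .\tag{2}$$
*If $P(0<p<1,\ v\ne0)>0$, then for small $a$ its MSE is strictly below that of IPW. If $D$ is nonsingular, its covariance matrix is strictly smaller in the Loewner order for small $a$.*

**Remark 1.** The law of the subsample is unchanged, and the extra work is $O(q)$ per record. The theorem applies to the MV, MVc and shrinkage probabilities of Yu et al.

## 3 Optimal Dithered Subsampling

### 3.1 Optimal Subsampling Strategies

For $\rho>0$ define
$$V_\rho(v)=\inf\{E\|B-v\|^2:\ E\delta\le\rho\},\qquad R_\rho(v)=\rho V_\rho(v),$$
where the infimum is over all schemes. Let $R_0=\lim_{\rho\downarrow0}R_\rho$, which exists by Lemma S.3. The IPW counterparts are
$$R^{\rm IPW}_\rho(v)=\rho\min_{Ep\le\rho}E\{(p^{-1}-1)\|v\|^2\},\qquad R_0^{\rm IPW}(v)=(E\|v\|)^2 .$$
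For the estimated influence vectors of a data set, $R^{\rm IPW}_{r/N}$ is $r$ times the minimum in Theorem 3 of Yu et al.

Take a finitely supported law $\mu=\sum_k\mu_k\delta_{c_k}$ for the center and a radius $\tau\ge0$. Put
$$\ell_{\mu,\tau}(v)=\max_{s\in\mathbb R^q}\Big\{\sum_k\mu_k(\|s-c_k\|^2\wedge\tau^2)-\|s-v\|^2\Big\}.\tag{3}$$
This is a concave maximization. At a maximizer $s$ there are $\pi_k\in[0,1]$ such that
$$\pi_k=\begin{cases}1,&\|s-c_k\|>\tau,\\0,&\|s-c_k\|<\tau,\end{cases}\qquad \sum_k\mu_k\{(1-\pi_k)c_k+\pi_ks\}=v.\tag{4}$$
The *$(\mu,\tau)$ rule* draws $C\sim\mu$. If $C=c_k$, it retains the record with probability $\pi_k$, and a retained record has $B=s$. When $\mu$ is the point mass at zero, this is IPW with $p=1\wedge(\|v\|/\tau)$, the optimal rule of Yu et al.

**Theorem 2.** *Let $\Lambda_v(\tau)=\inf_\mu E\ell_{\mu,\tau}(v)$. For $\rho>0$,*
$$V_\rho(v)=\max_{\tau\ge0}\{\Lambda_v(\tau)-\rho\tau^2\}
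=\max_{\tau\ge0,\ t\in L^2}\Big\{\inf_cE(\|v+t-c\|^2\wedge\tau^2)-E\|t\|^2-\rho\tau^2\Big\}.\tag{5}$$
*For every $\rho\ge0$, $R_\rho(v)<R_\rho^{\rm IPW}(v)$ unless $R_\rho^{\rm IPW}(v)=0$.*

### 3.2 Optimality among Adaptive Procedures

A *protocol* has a finite number of steps and a random seed $\omega$ independent of the data. At each step the analyst names an index $i$ and a set $A$, and record $i$ is retained if $Z_i\in A$. Both choices may depend measurably on $\omega$ and on all earlier outcomes, including the retained values. An estimator $T$ is any function of the final history $\mathcal T$.

This class allows randomized decisions, pilot samples and any number of passes. We call $T$ *design-unbiased* if $E(T\mid\mathcal F_N)=\bar v$.

**Theorem 3.** *For every $N$ and $r>0$, the infimum of $E\|T-\bar v\|^2$ over protocols with $E|S|\le r$ and design-unbiased estimators is $R_{r/N}(v)/r$.*

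This is a counterpart of the bound of Godambe and Joshi (1965) for selection that depends on the values themselves.

### 3.3 An Explicit Solution for One Coefficient

**Theorem 4.** *Let $q=1$. Suppose that $v$ takes values in an open interval on which it has a positive continuous density $f$. Let $F$ be its distribution function and $F_*=\max(F,1-F)$. Then*
$$R_0(v)\ge\Big\{-\int F_*(z)\log F_*(z)\,dz\Big\}^2 .\tag{6}$$
*Equality holds if $F/f$ is nondecreasing above the median and $(1-F)/f$ is nonincreasing below it. This includes all log-concave and all symmetric unimodal $f$.*

The integral is a two-sided form of the cumulative entropy of Di Crescenzo and Longobardi (2009). It takes the place of $E|v|$ in the classical formula.

## 4 Distributed Dithered Subsampling

Suppose that the records are divided among $K$ machines in any manner. The blocks may have unequal sizes and may depend on the data.

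> **Algorithm 2: Distributed optimal dithered subsampling**
>
> **Step 1: Pilot.** Take a uniform Poisson subsample of expected size $r_0$. Compute its quasi-likelihood estimator $\tilde\beta_0$ and its average $\tilde\Sigma$ of $\dot\psi(\tilde\beta_0^Tx)xx^T$. If the fit fails, return zero. Define
> $$\tilde v_i=L\tilde\Sigma^{-1}x_i\{y_i-\psi(\tilde\beta_0^Tx_i)\}.$$
> Let $\tilde F$ be the empirical law of the $\tilde v_i$ in the pilot. Choose $\tilde\tau$ to maximize $\Lambda_{\tilde F}(\tau)-\rho_N\tau^2$. Choose $\tilde\mu$ to attain $\Lambda_{\tilde F}(\tilde\tau)$ within $1/r_0$. Broadcast $\tilde\beta_0,\tilde\Sigma,\tilde\mu,\tilde\tau$.
>
> **Step 2: Subsampling.** Each machine applies Algorithm 1 to its $\tilde v_i$ with the $(\tilde\mu,\tilde\tau)$ rule, and reports the sum of its $B_i$.
>
> **Step 3: Combination.** Return $T=L\tilde\beta_0+N^{-1}\sum_iB_i$.

**Theorem 5.** *Suppose that Assumptions 1 and 2 hold, $r_0/\sqrt r\to\infty$ and $r_0/r\to0$. Let $\Omega=rN^{-2}\sum_i\operatorname{var}(B_i\mid\mathcal F_N,\text{pilot})$. For any number of machines, the algorithm retains $r\{1+o_P(1)\}$ records, and*
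$$\Omega^{-1/2}\sqrt r\,(T-L\hat\beta)\to N(0,I_q)$$
*in distribution, conditionally on $\mathcal F_N$ in probability. Moreover,*
$$\operatorname{tr}\Omega\ \xrightarrow{P}\ R_\rho(\phi)<R^{\rm IPW}_\rho(\phi).$$

**Remark 2.** The pilot is larger than that of Yu et al., but it is still a negligible part of the budget. The matrix $\Omega$ is an average of a known function of the $\tilde v_i$. Averaging that function over a fresh uniform sample of size $r_0$ estimates it consistently.

We next drop unbiasedness. Let $\mathcal P_N(H)$ contain the laws $P'$ with $|dP'/dP-1|\le H/\sqrt r$. A sequence of protocols *has budget $r$* if $P'\{|S|>(1+\eta)r\}\to0$ uniformly on $\mathcal P_N(H)$, for all $\eta,H>0$. The *local risk* of an estimator is
$$\sup_H\ \limsup_N\ \sup_{P'\in\mathcal P_N(H)}E_{P'}\big(r\|T-L\hat\beta\|^2\wedge H\big).$$

If (1) is known to be exact, other estimating functions become available. For square integrable $g(x)\in\mathbb R^q$, put $\Gamma_g=E\{g(x)\dot\psi(\beta_t^Tx)x^T\}$ and
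$$\gamma_g=\{g(x)+(L-\Gamma_g)\Sigma^{-1}x\}\varepsilon,\qquad
R^*_\rho=\inf_g\{R_\rho(\gamma_g)+\rho E\|\gamma_g-\phi\|^2\}.\tag{7}$$
Algorithm 2 can be run with any bounded $g$, by taking $\tilde v_i$ to be $\gamma_g(Z_i)$ with pilot estimates of $\beta_t,\Gamma_g,\Sigma$.

Let $g_1=0,g_2,\ldots$ enumerate the finite sums of rational vectors times indicators of rational boxes. *Algorithm 2($k$)* considers those $g_j$, $j\le k$, whose pilot law satisfies $R_{\rho_N}(\tilde F)\ge1/k$. It uses the one that minimizes the pilot version of the criterion in (7), or $g=0$ if there is none.

**Theorem 6.** *Assume the conditions of Theorem 5.*

*(a) Every procedure with budget $r$ has local risk at least $R_\rho(\phi)$. Algorithm 2 has budget $r$ and attains this value.*

*(b) Suppose that Assumption 3 also holds, and restrict $\mathcal P_N(H)$ to laws satisfying (1) for some parameter. Then every procedure with budget $r$ has local risk at least $R_\rho^*$. Algorithm 2($k$) has budget $r$, and its local risk tends to $R^*_\rho$ as $k\to\infty$.*

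## 5 Examples

**One coefficient.** Theorem 4 gives the following ratios.

| Law of $\phi$ | $R_0/R_0^{\rm IPW}$ |
|---|---|
| Normal | $2\pi(\int_0^\infty\Phi\log\Phi)^2\approx0.69$ |
| Uniform | $(3/2-\log2)^2\approx0.65$ |
| Centered exponential | $(\pi^2/12-\tfrac12\log^22)^2\exp(2)/4\approx0.63$ |

**Many coefficients.** If $\phi\neq0$ almost surely and $\phi$ is spherically symmetric, the ratio is at least $q/(q+1)$ by Lemma S.3(d). The gain without a model can therefore be small in high dimension.

**A positive sampling fraction.** Consider logistic regression with only an intercept, and let $0<\rho<1/2$. If $P(y=1)=\rho$, keeping exactly the ones gives $R_\rho=0<R_\rho^{\rm IPW}$. By continuity, $R_\rho/R_\rho^{\rm IPW}\to0$ as $P(y=1)\downarrow\rho$. The gain in Theorem 5 is thus unbounded.

**An exact model.** Let $d=1$, $L=1$ and $\psi(z)=z$, with $\varepsilon$ independent of $x$. Take $g\propto x1(|x|>c)$ with $\Gamma_g=1$, and let $c\uparrow\|x\|_\infty$. This gives
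$$R_0^*/R_0^{\rm IPW}\le\{Ex^2/(\|x\|_\infty E|x|)\}^2,$$
which can also be arbitrarily small.

## 6 Conclusion

Random centers strictly improve optimal IPW subsampling. The resulting variance is optimal over all protocols of Section 3.2, and it is attained on any number of machines. The gain is in the constant, and Theorem 6(a) shows that the rate cannot be improved within this class. We have not bounded the cost of the pilot optimization in Algorithm 2. Theorem 1 provides an inexpensive alternative that is generally not optimal.

# Supplementary Material

## S.1 Proofs

Write $\sigma^2=E\|v\|^2$, and let $W_1$ denote the Wasserstein distance. For centered $w\in L^2$ and a set $A$, put
$$I_A(w)=E\|w\|^2-\min_cE(\|w-c\|^21_{A^c})=E(\|w\|^21_A)+\frac{\|E(w1_A)\|^2}{P(A^c)} .$$
This is a squared seminorm in $w$. Since $E(w1_A)=-E(w1_{A^c})$,
$$I_A(w)\le E\|w\|^2,\qquad I_A(w)\le2\|w\|_\infty^2P(A).\tag{S.1}$$
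Minimizing over $A$ for each fixed $c$ also gives
$$\inf_cE(\|w-c\|^2\wedge\tau^2)=E\|w\|^2-\sup_A\{I_A(w)-\tau^2P(A)\}.\tag{S.2}$$

### S.1.1 Proof of Theorem 1

Condition on $Z$. The part of $G$ orthogonal to $e$ is centered given $e^TG$ and the tie-breaking variable. Hence $E(\delta G)=he$ and $E\{(1-\delta)C\}=ahe$, which proves unbiasedness. The Cauchy–Schwarz inequality gives $h^2\le p\alpha$. Therefore
$$E(BB^T\mid Z)\preceq\frac{(\|v\|-ah)^2}{p}ee^T+a^2\alpha I\preceq\frac{vv^T}p-\frac{2ah\|v\|}{p}ee^T+2a^2\alpha I .$$
This proves (2). The variable $e^TG$ is centered and nondegenerate, so $h>0$ when $0<p<1$. The remaining claims follow by taking $a$ small. ∎

### S.1.2 Proof of Theorem 2

**Lemma S.1.** *The $(\mu,\tau)$ rule is a scheme, with $\|s-v\|\le\tau$, $\|B-v\|\le2\tau$ and*
$$E(\|B-v\|^2+\tau^2\delta\mid Z)=\ell_{\mu,\tau}(v).$$
*The function $\ell_{\mu,\tau}$ is $2\tau$-Lipschitz.*

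*Proof.* The objective in (3) equals
$$\sum_k\mu_k\min\{\|s-c_k\|^2-\|s-v\|^2,\ \tau^2-\|s-v\|^2\}.$$
The two entries are concave in $s$, with gradients $2(v-c_k)$ and $2(v-s)$. The objective tends to $-\infty$, so a maximizer exists. Condition (4) says exactly that zero is a supergradient. The solutions $(v,s,\pi)$ form a closed set with nonempty compact sections over $v$, so a Borel selection exists.

Unbiasedness is part of (4). Since $\|B-s\|\le\tau$ and $E(B\mid Z)=v$, both norm bounds follow. We also have $\|B-s\|^2+\tau^2\delta=\|s-C\|^2\wedge\tau^2$. Taking expectations and subtracting $\|s-v\|^2$ gives the identity. Substituting $s=v+t$ shows that $\ell_{\mu,\tau}$ is a supremum of $2\tau$-Lipschitz functions. ∎

For Theorem 6 we need a slightly more general duality. Let $\mathcal N$ be a linear space of centered, square integrable, $\mathbb R^q$-valued functions of $Z$. Put
$$V_\rho^{\mathcal N}=\inf_{n\in\mathcal N}\{V_\rho(v+n)+E\|n\|^2\}.$$
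This is the infimum of $E\|B-v\|^2$ over schemes for some $v+n$ with $E\delta\le\rho$.

**Lemma S.2.** *The function $\rho\mapsto V^{\mathcal N}_\rho$ is convex and nonincreasing, and it is at most $\sigma^2/\rho$. If $-\tau^2$ is a subgradient at $\rho$, then $\rho\tau\le2\sigma$, and there is a centered $t\perp\mathcal N$ with $E\|t\|^2\le\tau^2$ and*
$$V_\rho^{\mathcal N}+\rho\tau^2=\inf_cE(\|v+t-c\|^2\wedge\tau^2)-E\|t\|^2 .\tag{S.3}$$
*Also, (5) holds, and its maximizers $\tau$ are those for which $-\tau^2$ is a subgradient of $V_\rho(v)$.*

*Proof.* Choosing between two schemes by an independent coin gives convexity. Uniform IPW gives the upper bound. Then $\rho\tau^2/2\le V^{\mathcal N}_{\rho/2}\le2\sigma^2/\rho$, so $\rho\tau\le2\sigma$.

For any $\tau$, let $\Lambda'(\tau)=\inf_{\rho'>0}(V_{\rho'}^{\mathcal N}+\rho'\tau^2)$. This is the unconstrained infimum of $E\|B-v\|^2+\tau^2E\delta$. We have $\Lambda'(\tau)\le V_\rho^{\mathcal N}+\rho\tau^2$, with equality exactly when $-\tau^2$ is a subgradient at $\rho$.

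Every scheme satisfies
$$\|B-v-t\|^2+\tau^2\delta\ge\|v+t-C\|^2\wedge\tau^2 .$$
If $t\perp\mathcal N$, then $E\{t^T(B-v)\}=0$. Since $C$ is independent of $Z$, $\Lambda'(\tau)$ is at least the right side of (S.3).

Conversely, apply Lemma S.1 to $v+n$ and write $s=v+t$. This gives
$$\Lambda'(\tau)\le\inf_{n,\mu}\{E\ell_{\mu,\tau}(v+n)+E\|n\|^2\}=\inf_{n,\mu}\sup_{t\in L^2}\mathcal K(t;n,\mu),$$
where
$$\mathcal K(t;n,\mu)=\sum_k\mu_kE(\|v+t-c_k\|^2\wedge\tau^2)-E\|t\|^2+2E(t^Tn).$$

We use the lopsided minimax theorem (Aubin and Ekeland, 1984, Section 6.2) in the following form. Suppose a function is concave and continuous in a Hilbert space variable $t$, and affine in a second variable ranging over a convex set. Suppose its superlevel sets in $t$ are bounded for one value of the second variable. Then $\inf\sup_t=\max_t\inf$.

The function $\mathcal K$ meets these conditions, with bounded superlevel sets when $n=0$. Its infimum over $(n,\mu)$ is $-\infty$ unless $t\perp\mathcal N$, and is then the right side of (S.3). The two bounds on $\Lambda'(\tau)$ therefore coincide, and the maximum over $t$ is attained.

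Centering $t$ preserves orthogonality and cannot lower the value. The value is nonnegative, so $E\|t\|^2\le\tau^2$. Taking $\mathcal N=\{0\}$ gives (5). ∎

**Lemma S.3.**

*(a) $R_\rho+\rho\sigma^2$ is nondecreasing. Hence $R_0$ exists and $R_\rho$ is continuous on $[0,\infty)$.*

*(b) If $\sigma>0$, then $1/(V_\rho+\sigma^2)$ is concave in $\rho>0$.*

*(c) For all $\rho\ge0$, $|R_\rho(v)-R_\rho(v')|\le4\max(\sigma,\sigma')W_1(v,v')$.*

*(d) If $u$ is centered and $I_A(u)\le P(A)$ for all $A$, then $R_0(v)\ge(Eu^Tv)^2$. The condition holds if $u$ is uniform on the sphere of radius $\{q/(q+1)\}^{1/2}$.*

*(e) $R_\rho(v)>0$ if all atoms of $v$ have mass less than $1-\rho$.*

*Proof.* (a) With probability $\alpha$, run a scheme with $B$ and $C$ divided by $\alpha$. Otherwise set $\delta=0$ and $B=C=0$. This multiplies $E\delta$ by $\alpha$ and divides $E\|B\|^2$ by $\alpha$. Monotonicity follows, and convexity gives continuity for $\rho>0$.

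(b) Take two schemes with second moments $M_j=E\|B_j\|^2$. Run scheme $j$ with probability $\alpha_j$, multiplied by $w_j/\alpha_j$, where $w_j\propto\alpha_j/M_j$ and $w_1+w_2=1$. The result is a scheme with $1/E\|B\|^2=\alpha_1/M_1+\alpha_2/M_2$.

(c) For $\rho>0$, use the optimal $\tau$ for $v$ in (5). Lemma S.1 gives $R_\rho(v)-R_\rho(v')\le2\rho\tau W_1\le4\sigma W_1$. Exchange $v$ and $v'$. The case $\rho=0$ follows by a limit.

(d) For $a>0$, every scheme has $\|B-au\|^2+a^2\delta\ge\|au-C\|^2\wedge a^2$. By (S.2), the right side has mean at least $a^2E\|u\|^2$. Thus $E\|B\|^2\ge2aEu^Tv-a^2\rho$. Optimize over $a$ and the sign of $u$, and let $\rho\downarrow0$. If $e$ is uniform on the unit sphere, Cauchy–Schwarz gives $\|E(e1_A)\|^2\le P(A)P(A^c)/q$. Hence $I_A(e)\le(1+1/q)P(A)$.

(e) For $\rho>0$, taking $t=0$ in (5) gives $V_\rho\ge\tau^2\{1-\rho-\sup_cP(\|v-c\|<\tau)\}$. This is positive for small $\tau$. For $\rho=0$, choose a centered $u$ with $\|u\|\le1/2$ and $Eu^Tv\ne0$, and apply (S.1) and (d). ∎

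*Completion of the proof of Theorem 2.* For $\rho>0$, apply Theorem 1 to the optimal IPW probabilities. If their variance is positive, then $P(0<p<1,\ v\ne0)>0$.

For the limit at zero, put $X=\|v\|/E\|v\|$, $p=1\wedge\rho X$ and $\alpha=\rho$. Optimizing the trace of (2) over $a$ gives
$$R_\rho\le(E\|v\|)^2-(\operatorname{tr}D)^2/(2q).$$
For fixed $X>0$ and small $\rho$, $h/\rho$ is the standard normal density at $\Phi^{-1}(X\wedge\frac12)$. Fatou's lemma gives $\liminf_{\rho\downarrow0}\operatorname{tr}D>0$. ∎

### S.1.3 Proof of Theorem 3

**Lemma S.4.** *For every protocol there are random sets $A_i$ with $\sum_iEP(A_i)=E|S|$ such that, for every centered $w\in L^2$,*
$$E\operatorname{tr}\operatorname{var}\Big\{\sum_iw(Z_i)\,\Big|\,\mathcal T\Big\}=NE\|w\|^2-\sum_iEI_{A_i}(w).$$

*Proof.* Run the protocol as if record $i$ were never retained, and let $A_i$ be the union of the sets named for $i$. This set depends only on $\omega$ and the other records. The real run agrees with this run until $Z_i$ falls in a named set. Hence $i\in S$ exactly when $Z_i\in A_i$.

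Next fix an index set $J$, and run the protocol as if no record outside $J$ were ever retained. This run depends only on $(\omega,Z_J)$. For $i\notin J$, let $A_i^J$ be the union of the sets it names for $i$. Then $S=J$ exactly when this run retains all of $J$ and $Z_i\notin A_i^J$ for every $i\notin J$. In that case it is the real run, and $A_i^J=A_i$.

Given $(\omega,Z_J)$, the event $S=J$ is therefore a product event. So, given $\mathcal T$, the discarded records are independent with laws $P(\cdot\mid A_i^c)$. Add their variances and use the independence of $Z_i$ and $A_i$. ∎

Take $\tau,t$ from Lemma S.2 with $\mathcal N=\{0\}$ and $\rho=r/N$. Design-unbiasedness makes $T-\bar v$ orthogonal to $\bar t=N^{-1}\sum_it(Z_i)$. Apply Lemma S.4 to $w=v+t-Ev$ and use (S.2):
$$E\|T-\bar v\|^2+\frac{E\|t\|^2}N=E\|T-\bar v-\bar t\|^2\ge\frac1N\Big\{\inf_cE(\|v+t-c\|^2\wedge\tau^2)-\rho\tau^2\Big\}.$$
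By (S.3), $E\|T-\bar v\|^2\ge V_\rho/N=R_\rho/r$. Algorithm 1 is a protocol once its random numbers are included in $\omega$. It approaches this value by the definition of $V_\rho$. ∎

### S.1.4 Proof of Theorem 4

Let $U=F(v)$ and $Q=F^{-1}$. The quantity inside the braces in (6) is
$$\mathcal E=\int_{1/2}^1(-w\log w)\{Q'(w)+Q'(1-w)\}\,dw .$$
Define $J_w(z)=\{1+\log(z/w)\}1(z>w)$. Direct integration gives
$$EJ_w(U)=-\log w,\qquad \operatorname{var}J_w(U)=1-w .\tag{S.4}$$

*Lower bound.* Put $u=1+\log U$ if $U>1/2$, and $u=-1-\log(1-U)$ otherwise. Then $u$ is symmetric, $|u|\le1$ and $Eu^2=1-\log^22<5/8$. Fubini's theorem gives $E(uv)=\mathcal E$. By Lemma S.3(d), (S.2) and symmetry, it suffices to prove $E\{(u-c)^2\wedge1\}\ge Eu^2$ for $c\le0$.

If $c<-3/2$, the events $U>1/2$ and $U\le1/2$ contribute at least $1/2$ and $1/8$, which is enough.

Otherwise write $c=\log w$. The event $|u-c|>1$ forces $u>1+c\ge-1/2$. Whenever $u>-1/2$ we have $u\le1+\log U$. Indeed, if $U\le1/2$, then $U>1-\exp(-1/2)>\exp(-1)$, so $u<0<1+\log U$. Hence, by (S.4),
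$$E\{(u-c)^2-1\}_+\le EJ_w(U)^2-(1-w)=c^2 .$$
Subtracting this from $E(u-c)^2=Eu^2+c^2$ proves the claim.

*Upper bound.* For $z\in[1/2,1)$ define
$$n_+(z)=z^{-1}\int_{1/2}^zwQ'(w)\,dw,\qquad n_-(z)=z^{-1}\int_{1/2}^zwQ'(1-w)\,dw .$$
The shape conditions say that the integrands are nondecreasing. Hence $n_\pm$ are nondecreasing. Since $n_+'+n_+/z=Q'$, and similarly for $n_-$,
$$v-Q(\tfrac12)=\int J_w(U)\,dn_+(w)-\int J_w(1-U)\,dn_-(w).$$
Fubini's theorem gives $\int(1-w)\,d(n_++n_-)=\mathcal E$.

Restrict the two measures to $w\le1-1/k$, and let $m_k$ be their total mass. Draw a pair $(w,\pm)$ from the restricted measures divided by $m_k$. With $U_+=U$ and $U_-=1-U$, set
$$C=\pm m_k\log w,\qquad\delta=1(U_\pm>w),\qquad B=C\pm m_kJ_w(U_\pm).$$
This is a scheme for $v_k=E(B\mid Z)$, and $v_k\to v-Ev$ in $L^2$ by dominated convergence. By (S.4), $E\delta\cdot EB^2\le\mathcal E^2$. Lemma S.3(a) gives $R_0(v_k)\le\mathcal E^2$. Now apply Lemma S.3(c), noting that $R_0$ is unchanged by a translation of $v$. ∎

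### S.1.5 Proof of Theorem 5

We argue along an arbitrary sequence $P_N\in\mathcal P_N(H)$, since Theorem 6 needs this uniformity. We take $g=0$ or, under Assumption 3, any fixed bounded $g$. Write $\gamma=\gamma_g$, and let $F_N$ be the empirical law of all the $\tilde v_i$. Bars denote full-data averages.

**Lemma S.5.** *We have*
$$L(\hat\beta-\beta_t)=\bar\phi+O_P(r^{-1}),\qquad L(\tilde\beta_0-\beta_t)+N^{-1}\sum_i\tilde v_i=\bar\gamma+O_P(r_0^{-1}).$$
*Both $\tilde F$ and $F_N$ converge in $W_1$, in probability, to the law of $\gamma$ under $P$. Their second moments are $O_P(1)$.*

*Proof.* By Chebyshev's inequality, the full-data averages of $x\varepsilon$ and $\dot\psi(\beta_t^Tx)xx^T-\Sigma$ are $O_P(r^{-1/2})$. The averaged derivative of the estimating function has Lipschitz constant $O_P(1)$. With probability tending to one, the map
$$\beta\mapsto\beta+\Sigma^{-1}N^{-1}\sum_ix_i\{y_i-\psi(\beta^Tx_i)\}$$
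is therefore a $1/2$-contraction of the ball of radius $r^{-1/4}$ around $\beta_t$. Its fixed point is within $O_P(r^{-1/2})$ of $\beta_t$. It is the only root, because the estimating function is the gradient of a concave function that is strictly concave there. Taylor's formula gives the first expansion.

The same argument shows that $\tilde\beta_0$, $\tilde\Sigma$ and $\tilde\Gamma_g$ have errors $O_P(r_0^{-1/2})$. Put $\tilde g(x)=g(x)+(L-\tilde\Gamma_g)\tilde\Sigma^{-1}x$. Then
$$N^{-1}\sum_i\tilde g(x_i)\varepsilon_i=\bar\gamma+O_P\{(rr_0)^{-1/2}\},$$
$$N^{-1}\sum_i\tilde g(x_i)\{\psi(\tilde\beta_0^Tx_i)-\psi(\beta_t^Tx_i)\}=\{L+O_P(r_0^{-1/2})\}(\tilde\beta_0-\beta_t).$$
Subtracting gives the second expansion.

The moment assumptions make the average of $\|\tilde v_i-\gamma(Z_i)\|^2$ of order $O_P(1/r_0)$ in both samples. The weak law of large numbers holds along $P_N$ for every $P$-integrable function, because the density ratios tend uniformly to one. The last claims follow. ∎

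**Lemma S.6.** *If $R_\rho(\gamma)>0$, then $a_N=\operatorname{tr}\Omega\to R_\rho(\gamma)$ and $b_N=r^{-1}\sum_ip_i\to1$ in probability. Here $p_i$ is the inclusion probability in Step 2.*

*Proof.* Put $\lambda_N=\rho_N^2\tilde\tau^2$, which is $O_P(1)$ by Lemma S.2. By Lemma S.5, it suffices to treat deterministic sequences $\tilde F,F_N$ that converge in $W_1$ and have bounded second moments. Pass to a subsequence with $\lambda_N\to\lambda$. Let $f(b)=R_{b\rho}(\gamma)/b$ for $b>0$. This function is convex.

The subgradient inequality for $\tilde\tau$ and Lemma S.3(a),(c) give
$$f(b')+\lambda b'\ge f(1)+\lambda\qquad\text{for all }b'>0.\tag{S.5}$$
Since $f(1)>0$ and $f(b')\to0$ as $b'\to\infty$, we have $\lambda>0$.

The function $\rho_N\ell_{\tilde\mu,\tilde\tau}$ is $2\sqrt{\lambda_N}$-Lipschitz. Lemma S.1 and the choices in Step 1 therefore yield
$$a_N+\lambda_Nb_N=\rho_N\!\int\ell_{\tilde\mu,\tilde\tau}\,dF_N=\rho_N\!\int\ell_{\tilde\mu,\tilde\tau}\,d\tilde F+o(1)=f(1)+\lambda+o(1).$$
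So $(a_N,b_N)$ is bounded. Let $(a,b)$ be a limit point. The rule is a scheme under $F_N$, so $a_Nb_N\ge R_{b_N\rho_N}(F_N)$. In the limit, $ab\ge R_{b\rho}(\gamma)$. Since $\gamma$ is not constant, $R_0(\gamma)>0$, and hence $b>0$.

It follows that $f(b)+\lambda b\le a+\lambda b=f(1)+\lambda$. By (S.5) and convexity, $f$ is affine with slope $-\lambda$ between $1$ and $b$. If $b\ne1$, then $1/(f+\rho E\|\gamma\|^2)$ is strictly convex on that interval. But this function is concave by Lemma S.3(b) when $\rho>0$, and it is linear when $\rho=0$. Hence $b=1$ and $a=f(1)$. ∎

Now take $g=0$. Assumption 2 and Lemma S.3(e) give $R_\rho(\phi)>0$. Lemma S.6 gives the limit of $\operatorname{tr}\Omega$ and, with Chebyshev's inequality, the subsample size. Theorem 2 gives the strict inequality.

For a unit vector $e$, the triple $(e^TC,\delta,e^TB)$ is a scheme for the projected values. By Lemma S.3,
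$$b_N\,e^T\Omega e\ge R_\rho(e^T\phi)-o_P(1)$$
uniformly in $e$. The function $e\mapsto R_\rho(e^T\phi)$ is continuous and positive. Thus $\|\Omega^{-1}\|=O_P(1)$.

By Lemma S.5 and $r_0/\sqrt r\to\infty$,
$$\sqrt r(T-L\hat\beta)=\frac{\sqrt r}N\sum_i(B_i-\tilde v_i)+\sqrt r(\bar\gamma-\bar\phi)+o_P(1).\tag{S.6}$$
The middle term vanishes for $g=0$. Given the data and the pilot, the summands in the first term are independent and centered, with total covariance $\Omega$. Each is bounded by $2\rho_N\tilde\tau/\sqrt r=o_P(1)$. Lindeberg's theorem gives the conditional normal limit, and we then average over the pilot. The law of $T$ does not depend on the partition, so $K$ is unrestricted. ∎

For Remark 2, the function being averaged has norm at most $\rho_N\ell_{\tilde\mu,\tilde\tau}(\tilde v_i)\le O_P(1)(1+\|\tilde v_i\|)$. Chebyshev's inequality therefore applies.

### S.1.6 Proof of Theorem 6

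Take $v=\phi$. In part (a), let $\mathcal N=\{0\}$. In part (b), let
$$\mathcal N=\{\gamma_g-\phi\}=\{g(x)\varepsilon:\Gamma_g=0\}.$$
In the latter case, $u\perp\mathcal N$ exactly when
$$E(u\varepsilon\mid x)=\dot\psi(\beta_t^Tx)Mx\quad\text{for some matrix }M.\tag{S.7}$$
Denote the claimed bound by $R^{\mathcal N}_\rho$ in both cases.

**Lemma S.7.** *For every $\zeta>0$ there are a bounded centered $u\perp\mathcal N$ and constants $\kappa,\lambda\ge0$ such that*
$$I_A(u+\rho\phi)\le\rho\kappa+\lambda P(A)\ \text{ for all }A,\qquad \rho\sigma^2+2Eu^T\phi-\kappa-\lambda\ge R^{\mathcal N}_\rho-\zeta .$$

*Proof.* First let $\rho>0$. Take $t,\tau$ from Lemma S.2 and put
$$u=\rho t,\qquad\lambda=\rho^2\tau^2,\qquad\kappa=\rho\sigma^2+2Eu^T\phi-\lambda-R_\rho^{\mathcal N}.$$
Equations (S.2) and (S.3) give the first inequality. Taking $A=\varnothing$ shows $\kappa\ge0$. Also $E\|u\|^2\le\lambda\le4\sigma^2$.

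By (S.1), a small $L^2$ change in $u$ changes $I_A$ by a uniformly small amount, which can be absorbed in $\kappa$. So it suffices to approximate $u$ by bounded functions orthogonal to $\mathcal N$ and then center them. In part (a), truncate. In part (b), use
$$u1(\|u\|\le k)+\frac{\operatorname{sgn}\varepsilon}{m(x)}E\{u\varepsilon1(\|u\|>k)\mid x\}.$$
This function has the same conditional moment in (S.7) as $u$. It is bounded by (S.7) and Assumption 3, and it tends to $u$ in $L^2$.

Now let $\rho=0$. Take the untruncated triples at fractions $\rho'\downarrow0$. Along a subsequence, $u_{\rho'}\to u$ weakly and $\lambda_{\rho'}\to\lambda$, while $\kappa_{\rho'}$ stays bounded. Weak lower semicontinuity gives $I_A(u)\le\lambda P(A)$. Taking $A=\{\|u\|^2>\lambda\}$ shows that $u$ is bounded. Since $\kappa_{\rho'}\ge0$,
$$2Eu^T\phi-\lambda\ge\liminf R_{\rho'}^{\mathcal N}.$$
For near-minimizers $n$ at $\rho'$, the quantity $\rho'E\|n\|^2$ is bounded. Lemma S.3(a) then gives
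$$R_0(\phi+n)\le R_{\rho'}(\phi+n)+\rho'E\|n\|^2+O(\sqrt{\rho'}).$$
Thus the lower limit is at least $R^{\mathcal N}_0$, and we may take $\kappa=0$. ∎

*A submodel.* We need densities $f_\theta$ with respect to $P$, continuously differentiable in $\theta$ near $0\in\mathbb R^q$, with $f_0=1$ and $\|\nabla f_\theta-u\|_\infty\to0$ as $\theta\to0$. In part (a), take $f_\theta=1+\theta^Tu$.

In part (b), put $\Delta=\psi\{(\beta_t+M^T\theta)^Tx\}-\psi(\beta_t^Tx)$ and take
$$f_\theta\propto1+\theta^Tu+a_\theta(x)\operatorname{sgn}\varepsilon,\qquad
a_\theta(x)=\frac{\Delta\{1+\theta^TE(u\mid x)\}-\theta^TE(u\varepsilon\mid x)}{m(x)-\Delta E(\operatorname{sgn}\varepsilon\mid x)} .$$
Then $E\{(\varepsilon-\Delta)f_\theta\mid x\}=0$, so (1) holds with parameter $\beta_t+M^T\theta$. By (S.7) and Assumption 3, $a_0=0$ and $\nabla a_\theta=O(\|\theta\|)$ uniformly in $x$.

Give $\theta$ the law of $h\vartheta/\sqrt r$. Here $\vartheta$ has a continuously differentiable density supported in the unit ball, with finite total Fisher information $J$. All the laws $P_\theta$ lie in $\mathcal P_N(H)$ for large $H$.

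*Reduction to a bounded estimator.* Stop the protocol once $|S|>(1+\eta)r$. This changes the truncated risk by $o(1)$.

Put $X=\sqrt r\bar\phi$, and let $Y$ be the projection of $\sqrt r(T-L\beta_t)$ onto the ball of radius $b$. The variables $\|X\|^2$ are uniformly integrable. Indeed, $\sqrt rE_\theta\phi$ is bounded, and $\phi$ splits into a bounded part and a part of arbitrarily small variance.

On $\|X\|\le b$, projection cannot increase the distance to $X$, and $\|Y-X\|\le2b$. By Lemma S.5, for $H\ge4b^2$ the truncated Bayes risk is therefore at least
$$E\|Y-X\|^2-4E\{\|X\|^21(\|X\|>b)\}-o(1).\tag{S.8}$$

*The information bound.* Put $u_\theta=\nabla f_\theta/f_\theta$ and $w_\theta=u_\theta+\rho_N(\phi-E_\theta\phi)$. Let $\Xi$ be $\sum_iu_\theta(Z_i)$ plus the score of the prior. Integration over $\theta$ gives $E(\Xi\mid\mathcal F_N,\omega)=0$. Hence
$$E\|Y-X-\Xi/\sqrt r\|^2=E\|Y-X\|^2+\rho_N^{-1}E\|u_\theta\|^2+J/h^2 .$$
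Up to a function of $\theta$, $X+\Xi/\sqrt r$ equals $r^{-1/2}\sum_iw_\theta(Z_i)$. Apply Lemma S.4 given $\theta$, writing $I^\theta_A$ for $I_A$ under $P_\theta$:
$$E\|Y-X\|^2\ge\rho_N^{-1}E(\|w_\theta\|^2-\|u_\theta\|^2)-\frac1r\sum_iEI^\theta_{A_i}(w_\theta)-\frac J{h^2}.\tag{S.9}$$
The first term tends to $2Eu^T\phi+\rho\sigma^2$.

For the second term, split $w_\theta$ into three $P_\theta$-centered parts:
$$w_\theta=\frac{u+\rho\phi}{f_\theta}+\frac{\nabla f_\theta-u}{f_\theta}+\Big\{\rho_N(\phi-E_\theta\phi)-\frac{\rho\phi}{f_\theta}\Big\}.$$
We bound the squared seminorm $r^{-1}\sum_iEI^\theta_{A_i}$ on each part, using $\sum_iEP_\theta(A_i)\le(1+\eta)r+1$.

- For the first part, $I_A^\theta\{(u+\rho\phi)/f_\theta\}\le I_A(u+\rho\phi)/\inf f_\theta$. Lemma S.7 bounds its contribution by $\kappa+(1+\eta)\lambda+o(1)$.
- The second part is uniformly $o(1)$. It contributes $o(1)$ by the second bound in (S.1).
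- The third part has second moment $o(1)$ if $\rho>0$, and $O(\rho_N^2)$ if $\rho=0$. This is $o(\rho_N)$ in both cases, so it contributes $o(1)$ by the first bound in (S.1).

The triangle inequality, (S.9) and Lemma S.7 now give
$$\liminf_NE\|Y-X\|^2\ge R_\rho^{\mathcal N}-\zeta-\eta\lambda-J/h^2 .$$
Insert this in (S.8). Let $b\to\infty$, then $h\to\infty$ and $\eta\to0$, and finally $\zeta\to0$. This proves both lower bounds.

*Attainment.* Lemmas S.5 and S.6 hold along every sequence $P_N\in\mathcal P_N(H)$. So Algorithm 2 has budget $r$. By (S.6), its truncated risk is at most $E(\operatorname{tr}\Omega\wedge H)+o(1)$. This proves (a).

For (b), the contraction argument of Lemma S.5, applied to the population equation, shows that the parameter of $P_N$ is $\beta_t+O(r^{-1/2})$. For bounded $g$, we can write $\gamma_g-\phi=g_0(x)\varepsilon$ with $g_0$ bounded and $\Gamma_{g_0}=0$. Taylor's formula then gives $E_{P_N}(\gamma_g-\phi)=O(1/r)$.

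Given the pilot, the middle term of (S.6) therefore has second moment $\rho E\|\gamma_g-\phi\|^2+o_P(1)$. The first term is centered given the data and the pilot. Thus, if $R_\rho(\gamma_g)>0$, the budget is met and the truncated risk given the pilot is at most the criterion in (7) plus $o_P(1)$.

For fixed $k$, the pilot criteria are consistent by Lemma S.3 and the proof of Lemma S.5. With probability tending to one, the selected $g_j$ has $R_\rho(\gamma_{g_j})>0$. Hence Algorithm 2($k$) has budget $r$. Its local risk is at most the smallest criterion among those $j\le k$ with $R_\rho(\gamma_{g_j})>1/k$.

The $g_j$ are dense in $L^2$, and both terms of the criterion are continuous in $g$. As $k\to\infty$, this bound tends to the infimum over all $g$ with $R_\rho(\gamma_g)>0$.

That restriction does not change the infimum. If $R_\rho(\gamma_g)=0$, let $\alpha_0\in(0,1]$ be the first zero of $\alpha\mapsto R_\rho(\gamma_{\alpha g})$. As $\alpha\uparrow\alpha_0$, the criterion tends to $\rho\alpha_0^2E\|\gamma_g-\phi\|^2$, which is at most its value at $g$. ∎
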